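# Verbatim Memorization Capacity of Multi-Head Attention in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Capacity bounds for attention count the labels that some choice of weights can fit. The privacy concern behind these bounds is different: do the weights that training actually produces contain the training inputs? We locate the threshold at which they do. Consider a Transformer with $L$ layers of $H$ heads of dimension $d_h$, trained end to end by any number of SGD steps. For almost every initialization and training set, the initialization and the trained query and key matrices determine every token and label, provided there are at most $(2-o(1))LHd_h$ tokens. Above $(2+o(1))LHd_h$ tokens they do not. For a single attention layer we also dispense with general position, and prove uniqueness for every training set that satisfies explicit linear independence conditions. The proofs combine softmax saturation with Ax's theorem on exponentials.

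## 1 Introduction

Transformers can reproduce their training data (Carlini et al., 2021), and fine-tuned models are routinely released next to the checkpoints they started from. How much of its training set does such a model contain?

Motivated in part by this concern, Mahdavi, Liao and Thrampoulidis (2024) studied the memorization capacity of multi-head attention (MHA). They showed that $H$ heads can fit the labels of about $H\min(n,d_h)$ sequences of length $n$. Their assumptions are weaker than general position, which fails in their experiments. Their construction assigns a few examples to each head and saturates its softmax on the rest.

Such a theorem leaves the privacy question open. Its weights are not obtained by training, and fitting a label is far from retaining a sequence. We therefore study *verbatim* memorization: no other training set could have produced the trained weights. Our contributions are as follows.

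- We determine the verbatim capacity of the query and key matrices of a deep Transformer, including its leading constant. All weights are trained. The number and size of the steps are unrestricted, and the usual width $Hd_h=d$ suffices.

- For the single-layer model of Mahdavi et al., we prove verbatim memorization of *every* training set that satisfies their two assumptions and a rational independence condition. The data may lie in an unknown subspace, or even on an unknown curve.

- Both proofs show that a second training set leading to the same weights would have to reproduce the attention logits of the first, up to rational linear combinations. Ax's theorem lets us establish this by a calculation at saturated attention, even if the actual run never saturates.

The results are information-theoretic. We do not give an efficient reconstruction algorithm.

## 2 Related Work

**Memorization of labels.** Kim et al. (2023), Kajitsuka and Sato (2025) and Dana et al. (2025) also bound the size that Transformers need to fit labels. Madden and Thrampoulidis (2024) obtain capacity bounds from generic Jacobian ranks. We take the allocation of data to heads by saturation from Mahdavi et al. We also exploit the low rank of attention logits noted by Bhojanapalli et al. (2020).

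**Reconstruction of inputs.** Haim et al. (2022) reconstruct data from stationarity conditions, and Shen et al. (2026) study when those conditions identify the data. Guarantees are known for a single gradient (Wang et al., 2023) and at infinite width (Loo et al., 2024). Closest to us, Iurada et al. (2025) propose that reconstruction becomes possible once the parameter count exceeds the total dimension of the data. They prove a version for random features, up to logarithmic factors. Further finite-width results appear in Tansley et al. (2026) and, for two-layer feature-learning networks, in arXiv:2612.09583. For Transformers, Lu et al. (2022) invert the gradient of one image, and Petrov et al. (2024) recover text by testing vocabulary items against a low-rank gradient. We know of no earlier uniqueness threshold for a Transformer trained for arbitrarily many steps.

**Identifiability.** Sarangi et al. (2026) and Konda (2026) recover a Transformer's weights from its function, whereas we recover data from weights. Marcotte and Bruna (2026) apply the theorem of Ax (1971) to interpolation by attention. Our use of derivations follows Ax and Kirby (2010).

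## 3 Problem Setup

**Notation.** We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and td for transcendence degree. Analytic means real-analytic. We often use the fact that a nonzero analytic function on a connected manifold is nonzero almost everywhere (a.e.).

An example is a matrix $E\in\mathbb R^{n\times d}$ whose rows $e_1,\dots,e_n$ are unit vectors, with a one-hot label in $\mathbb R^C$. Any positional encoding is part of the tokens. A training set is a pair $(X,y)$, where $X=(E_1,\dots,E_T)$ lies in
$$\mathcal X=(S^{d-1})^{Tn},\qquad N:=\dim\mathcal X=Tn(d-1).$$

The model has $L$ layers of $H$ heads. Head $h$ has weights $K_h,Q_h\in\mathbb R^{d\times d_h}$ and $V_h,O_h^\top\in\mathbb R^{d\times d_v}$. Put $W_h=K_hQ_h^\top$. Starting from $x_j=e_j$, each layer computes $\tilde x_i=\mathcal N(x_i)$ and then, with its own weights,
$$\lambda_{hij}=(\tilde x_i-\tilde x_j)^\top W_h\tilde x_j,\qquad \pi_{hij}=\frac{e^{\lambda_{hij}}}{\sum_{i'}e^{\lambda_{hi'j}}},$$
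$$x_j\leftarrow x_j+\sum_hO_h^\top V_h^\top\sum_i\pi_{hij}\tilde x_i,\qquad x_j\leftarrow x_j+M_2\,\varphi(M_1\mathcal N(x_j)).$$
This is ordinary self-attention, with logits shifted so that $\lambda_{hjj}=0$. The map $\mathcal N$ is the identity or the RMS normalization $x\sqrt{(1+\varepsilon_0)/(\varepsilon_0+\|x\|^2)}$, with $\varepsilon_0>0$. The activation is $\varphi(x)=x/(1+e^{-\psi(x)})$ for a polynomial $\psi$, which covers SiLU and the tanh form of GELU. The MLP may have any width, including zero. The class logits are $f=D^\top\frac1n\sum_jx_j$, and the loss $\mathcal L$ is cross-entropy.

Let $\theta\in\mathbb R^P$ collect all initial weights. Given batches $\mathcal B_0,\dots,\mathcal B_{k-1}\subseteq[T]$ and numbers $\eta_{ss'}>0$, training produces
$$\theta^s=\theta-\sum_{s'<s}\eta_{ss'}\sum_{t\in\mathcal B_{s'}}\nabla\mathcal L(\theta^{s'};E_t,y_t),\qquad s\le k.\tag{1}$$
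This includes SGD with or without momentum. Write $w=(K_h,Q_h)_h$ for the query and key matrices, and
$$F_y(\theta,X)=w^k$$
for their trained values. The map $F_y$ is analytic. The observer knows $\theta$, the schedule and $w^k$.

Two training sets are *equivalent* if they differ by permuting tokens within examples and permuting labeled examples that belong to exactly the same batches. These operations do not affect training.

**Definition 1 (Verbatim memorization).** A *rival* of $(X,y)$ at $\theta$ is an inequivalent training set $(X',y')$ of the same size with $F_{y'}(\theta,X')=F_y(\theta,X)$. A training set is *memorized verbatim* if it has no rival.

## 4 Main Results

Let $\omega_t=\sum_{s:\,t\in\mathcal B_s}\eta_{ks}$ be the total step size given to example $t$.

**Assumption 1.** $H_0:=d/d_h$ is an integer with $3\le H_0\le H$. Moreover, $n>3d_h$ and $C\ge3$.

**Assumption 2.** Every example belongs to some batch, and examples with equal $\omega_t$ belong to the same batches.

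**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $g=\lceil T\lceil n/2\rceil/d_h\rceil$. If*
$$g+\lceil g/H_0\rceil+1\le LH,\tag{2}$$
*then for every $y$ and almost every $(\theta,X)$, the training set $(X,y)$ is memorized verbatim.*

Proposition 4 below shows that the conclusion fails when $Tn(d-1)>2LHdd_h$. Thus, as $H_0\to\infty$, with $n\to\infty$ if $n$ is odd, the threshold is
$$Tn=(2+o(1))\,LHd_h\ \text{ tokens}.$$
Essentially every entry of the query and key matrices records one coordinate of the data. For the dimensions of ViT-Base ($L=H=12$, $d=768$, $d_h=64$, $n=196$), the theorem applies to $T\le86$ examples, and uniqueness fails for $T\ge95$.

### 4.1 Proof of Theorem 1

We first prove local uniqueness, and then global uniqueness at one point. We next show that a family of rivals must share its logits with the true run. This allows us to continue the family to the point where no rival exists. Lemmas 1–3 are in Appendix A.

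*Step 1. The rank of the training map.* A training run consists of arithmetic operations, square roots of positive numbers, and exponentials. Call the arguments $\lambda_\iota$ of the exponentials its *exponents*. They are the attention logits with $i\ne j$, the MLP gate arguments, and the differences $f_c-f_C$, over all steps and all examples in each batch. The backward pass reuses these exponentials.

For a real vector $b$, replace each $e^{\lambda_\iota}$ by $e^{\lambda_\iota+b_\iota}$ throughout the run. Let $\partial_bF_y$ be the derivative of the result at $b=0$.

**Proposition 1.** *Under the conditions of Theorem 1, $\partial_XF_y$ has rank $N$ a.e. If a fixed vector $b$ is nonzero on some attention logit, then $[\,\partial_XF_y,\ \partial_bF_y\cdot b\,]$ has rank $N+1$ a.e.*

The proof, in Appendix C, makes each of $g$ heads responsible for up to $2d_h$ tokens and saturates it on all others.

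*Step 2. One point without rivals.*

**Proposition 2.** *Under the conditions of Theorem 1, for each $y$ there is a point $(\theta^*,X^*)$ at which $\partial_XF_y$ has rank $N$ and $(X^*,y)$ has no rival.*

The proof is in Appendix D. Uniqueness at one point does not in general extend by analyticity, since further real preimages can appear elsewhere. The next two steps rule this out.

*Step 3. A rival shares the logits.* Suppose the theorem fails. By Lemma 2, there are labels $y'$, a connected open set $\Omega\subset\mathbb R^P\times\mathcal X$ and an analytic map $X':\Omega\to\mathcal X$ giving a rival at every point of $\Omega$. In particular,
$$F_{y'}(\theta,X'(\theta,X))=F_y(\theta,X).\tag{3}$$
Shrink $\Omega$ so that $\partial_XF_y$ has rank $N$, and so that $\theta$ and $d-1$ coordinates of each token form a coordinate system $\zeta$. Differentiating (3) shows that $(\theta,X)\mapsto(\theta,X')$ is a local diffeomorphism, and that $\partial_XF_{y'}$ has rank $N$ at $(\theta,X')$.

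**Claim 1.** *On $\Omega$, each attention logit of the rival run is a constant plus a rational linear combination of exponents of the true run.*

*Proof.* Let $\mathbb K$ be the field generated over $\mathbb R$ by all quantities in the two runs, viewed as functions on $\Omega$. Let $\Lambda$ and $\Lambda'$ be the rational spans of their exponents modulo constants, and put $m=\dim(\Lambda+\Lambda')$. By Lemma 1, the derivations of $\mathbb K$ over $\mathbb R(\zeta)$ form a $\mathbb K$-space of dimension at least $m$.

Such a derivation $\delta$ annihilates $\theta$ and $X$. Define
$$\chi_\delta(\lambda)=\delta(e^\lambda)/e^\lambda-\delta\lambda$$
on the exponents. An integer relation among exponents modulo constants gives the corresponding multiplicative relation among their exponentials. Hence $\chi_\delta$ is a well-defined $\mathbb Q$-linear map $\Lambda+\Lambda'\to\mathbb K$. The chain rule, applied operation by operation, gives
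$$\delta F_y=\partial_bF_y\cdot(\chi_\delta(\lambda_\iota))_\iota,\qquad
\delta F_{y'}=\partial_XF_{y'}\cdot\delta X'+\partial_bF_{y'}\cdot(\chi_\delta(\lambda'_\iota))_\iota.\tag{4}$$
Here $\delta X'$ is tangent to $\mathcal X$ because tokens have unit norm.

If $\chi_\delta=0$, then (3) and (4) give $\delta X'=0$. The same chain rule then shows that $\delta$ annihilates all generators of $\mathbb K$. So $\delta\mapsto\chi_\delta$ is injective. Its target has dimension $m$, so it is also surjective.

Suppose a rival attention logit $\lambda'$ is not in $\Lambda$. Choose a $\mathbb Q$-linear map $\chi:\Lambda+\Lambda'\to\mathbb Q$ that vanishes on $\Lambda$ and has $\chi(\lambda')=1$. Take $\delta$ with $\chi_\delta=\chi$. For the constant vector $b_\iota=\chi(\lambda'_\iota)$, equations (3) and (4) give
$$\partial_XF_{y'}\cdot\delta X'+\partial_bF_{y'}\cdot b=0.$$
Since $(\theta,X')$ ranges over an open set, this contradicts Proposition 1. ∎

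*Step 4. Continuing the rival.* First-layer logits determine an example by linear algebra. Let $w_1$ denote the first-layer query and key matrices, and $\lambda(w_1,E)$ the array of first-layer attention logits.

**Proposition 3.** *Under Assumption 1, there is a real polynomial map $v$ such that $v(w_1,\lambda(w_1,E))$ is always a scalar multiple of $E$, and is nonzero for some $(w_1,E)$.*

The proof is in Appendix E.

For each rival example, evaluate $v$ at the rival's weights and logits at the first step using that example. As a function of $(\theta,X')$, this is not identically zero: if all $V_h$ and $O_h$ start at zero, then $w$ never moves. Choose a point of $\Omega$ at which all $T$ of these values are nonzero. Join it to $(\theta^*,X^*)$ by an analytic path $(\theta(\tau),X(\tau))$, $\tau\in\mathbb R$, with these two points at $\tau=0$ and $\tau=1$. A line for the weights and great circles for the tokens will do.

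The rival $X'(\tau)$ is defined near $0$. We extend its examples analytically to all of $\mathbb R$, in order of first use. Suppose this has been done for the examples used before step $s$. Then the rival's weights at step $s$ are analytic on $\mathbb R$. By Claim 1, the logits of an example $t$ first used at step $s$ also extend analytically, because the true run is defined for every $\tau$. Substituting in $v$ gives an analytic function $v_t(\tau)$ on $\mathbb R$ with $v_t(0)\neq0$.

At each zero $\tau_0$ of $v_t$, factor out the largest power of $\tau-\tau_0$. This shows that the line spanned by $v_t$ extends to an analytic path in projective space. Lift that path to the sphere of Frobenius radius $\sqrt n$, choosing the lift that equals $E'_t(\tau)$ near $0$. Its rows have unit norm near $0$, and hence everywhere. This completes the induction.

By analyticity, (3) now holds along the entire path. By Proposition 2, $(X'(1),y')$ is equivalent to $(X^*,y)$. Applying this equivalence to the whole rival path, we may assume $y'=y$ and $X'(1)=X^*$. The map $(\theta,X)\mapsto(\theta,F_y)$ is injective near $(\theta^*,X^*)$. Thus $X'(\tau)=X(\tau)$ near $1$, and therefore for all $\tau$. At $\tau=0$ this contradicts inequivalence. ∎

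**Remark 1 (Perturbed weights).** For almost every $(\theta,X)$ there is a constant $c$ such that every $(X',y')$ is within distance $c\,\|F_{y'}(\theta,X')-F_y(\theta,X)\|$ of a training set equivalent to $(X,y)$. Near the equivalent sets this follows from Proposition 1. Elsewhere it follows from Theorem 1 and compactness. We do not bound $c$.

### 4.2 Tightness of the threshold

**Proposition 4.** *If $N>2LHdd_h$, then for every $\theta$ and $y$, almost every $X$ lies on a manifold of dimension at least $N-2LHdd_h$ on which $F_y(\theta,\cdot)$ is constant. If all trained weights are observed, the same holds with $P$ in place of $2LHdd_h$.*

*Proof.* The differential attains its maximal rank on an open set of full measure. That rank is at most the number of observed weights. Apply the constant rank theorem. ∎

With $Hd_h=Hd_v=d$ and MLP width $4d$, we have $P=12Ld^2+Cd$. For $C\ll Ld$, observing all weights can therefore raise the threshold by a factor of at most about six.

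### 4.3 Beyond general position

Theorem 1 says nothing about data confined to a lower-dimensional set, which is the situation Mahdavi et al. observed. We now treat such data in their single-layer model,
$$f(E)=\sum_{h=1}^HD^\top O_h^\top V_h^\top E^\top\operatorname{Softmax}(EW_he_n).$$
The last token is the query, and $n\ge2$. Labels lie in a known finite subset of $\mathbb R^C\setminus\{0\}$, with any $C\ge1$. All weights are trained by $k\ge1$ steps of full-batch gradient descent on $\mathcal L=\frac12\sum_t\|f(E_t)-y_t\|^2$, with arbitrary step sizes $\eta_s>0$.

The symmetries of this model are reordering examples, reordering non-query tokens, and replacing $(E_t,y_t)$ by $(-E_t,-y_t)$. Equivalence now refers to these. Assumptions 1 and 2 are replaced by the following.

**Assumption 3.** The queries $q_t=e_{tn}$ have Kruskal rank at least $\kappa$, where $2\le\kappa\le T$. That is, any $\kappa$ of them are linearly independent.

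**Assumption 4.** Each $E_t$ has rank $n$.

**Assumption 5.** The matrices $(e_{ti}-q_t)q_t^\top$, for $t\in[T]$ and $i<n$, are linearly independent over $\mathbb Q$.

**Theorem 2.** *Let $r=\min(n-1,d_h)$. If*
$$H\ge 8d+\frac{2Tnd}{\kappa r},$$
*then every training set satisfying Assumptions 3–5 is memorized verbatim from almost every initialization.*

The proof is in Appendix F. Rivals need not satisfy any of the assumptions.

With $\kappa=n$, Assumptions 3 and 4 are those of Mahdavi et al. Where they fit about $Hr$ labels, Theorem 2 shows that gradient descent retains $(H-8d)r/(2d)$ entire sequences. For $n=\Theta(d)$, $d_h\le d$ and $H\ge16d$, this is optimal up to a constant, since the proof of Proposition 4 applies to this model too.

### 4.4 Analysis of the validity of assumptions

Assumption 2 holds for full-batch training with any step sizes. For SGD it holds for every batch sequence covering the data and almost every choice of step sizes. It also holds when plain SGD cycles through fixed disjoint batches for a whole number of epochs, with strictly decreasing step sizes.

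Assumption 5 is compatible with very low-dimensional data. Suppose examples are drawn independently from a density on a connected analytic submanifold of $(S^{d-1})^n$, on which Assumption 4 holds and the query is nonconstant. A curve is allowed. A nontrivial rational relation holding with positive probability would hold identically. Some nonzero matrix $\big(\sum_ic_i(e_i-q)\big)q^\top$ would then be constant on the submanifold, forcing $q$ to be constant. Thus Assumption 5 holds almost surely.

## 5 Conclusion and Discussion

The query and key matrices of a trained Transformer determine its training set essentially as soon as they have enough entries to do so. This holds after one step, and no finite amount of further training erases the data. For one layer, the phenomenon persists far from general position.

Three questions remain open. The first is whether reconstruction near the threshold can be done in polynomial time. The second is how large the constant in Remark 1 is, since it governs the effect of quantization and noise. The third is whether Theorem 2 extends to deep models.

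## References

- J. Ax. On Schanuel's conjectures. *Annals of Mathematics* 93, 1971.
- S. Bhojanapalli, C. Yun, A. S. Rawat, S. Reddi, S. Kumar. Low-rank bottleneck in multi-head attention models. ICML, 2020.
- N. Carlini et al. Extracting training data from large language models. USENIX Security, 2021.
- L. Dana, M. S. Pydi, Y. Chevaleyre. Memorization in attention-only Transformers. AISTATS, 2025.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- L. van den Dries, C. Miller. On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics* 85, 1994.
- N. Haim, G. Vardi, G. Yehudai, O. Shamir, M. Irani. Reconstructing training data from trained neural networks. NeurIPS, 2022.
- L. Iurada, S. Bombari, T. Tommasi, M. Mondelli. A law of data reconstruction for random features (and beyond). arXiv:2509.22214, 2025.
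- T. Kajitsuka, I. Sato. On the optimal memorization capacity of Transformers. ICLR, 2025.
- J. Kim, M. Kim, B. Mozafari. Provable memorization capacity of Transformers. ICLR, 2023.
- J. Kirby. Exponential algebraicity in exponential fields. *Bulletin of the London Mathematical Society* 42, 2010.
- P. V. Konda. Identifiability of LLaMA-style decoders. arXiv:2612.02679, 2026.
- N. Loo et al. Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. ICLR, 2024.
- J. Lu et al. APRIL: Finding the Achilles' heel on privacy for vision Transformers. CVPR, 2022.
- L. Madden, C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. *SIAM Journal on Mathematics of Data Science*, 2024.
- S. Mahdavi, R. Liao, C. Thrampoulidis. Memorization capacity of multi-head attention in Transformers. ICLR, 2024.
- S. Marcotte, J. Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981, 2026.
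- I. Petrov et al. DAGER: Exact gradient inversion for large language models. NeurIPS, 2024.
- S. Sarangi, Y. Sverdlov, A. Dayan, H. Maron, N. Dym. Finite probes suffice: Identifiability and universality for weight-space learning. arXiv:2609.33901, 2026.
- Y. Shen, Z. Wang, J. Qian, Q. Lei. Data reconstruction: Identifiability and optimization with sample splitting. arXiv:2602.08723, 2026.
- E. Tansley, R. Makhlouf, E. Massart, C. Cartis. Efficient techniques for data reconstruction, with finite-width recovery guarantees. arXiv:2605.06519, 2026.
- Z. Wang, J. D. Lee, Q. Lei. Reconstructing training data from model gradient, provably. AISTATS, 2023.
- *The role of weight decay in training data reconstruction from feature-learning networks.* arXiv:2612.09583, 2026.

## A Additional Lemmas

Call analytic functions *independent* if no nontrivial rational linear combination of them is constant. Ax (1971, Theorem 3) proved that independent functions $\lambda_1,\dots,\lambda_m$ on a connected open set satisfy
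$$\operatorname{td}\big(\mathbb R(\lambda,e^\lambda)/\mathbb R\big)\ge m+\operatorname{rank}(\partial\lambda).$$
We also use that the transcendence degree of a finitely generated extension in characteristic zero equals the dimension of its space of derivations.

**Lemma 1.** *If $\lambda_1,\dots,\lambda_m$ are independent functions of coordinates $\zeta$, then $\operatorname{td}(\mathbb R(\zeta,\lambda,e^\lambda)/\mathbb R(\zeta))\ge m$. If also each $\lambda_i\in\mathbb R(\zeta,e^\lambda)$, then the $e^{\lambda_i}$ are algebraically independent over $\mathbb R(\zeta)$.*

*Proof.* For all but countably many real $c$, the list $(c\zeta,\lambda)$ is independent and has Jacobian rank $\dim\zeta$. Apply Ax's theorem and discard the $\dim\zeta$ generators $e^{c\zeta_i}$. ∎

The next lemma is a standard consequence of definable choice (van den Dries, 1998) and of o-minimality with analytic cell decomposition (van den Dries and Miller, 1994).

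**Lemma 2.** *Let $S\subset\mathbb R^m\times\mathbb R^{m'}$ be defined by a first-order formula using real constants, arithmetic, order and $\exp$. If its projection to $\mathbb R^m$ is not null, then $S$ contains the graph of an analytic map on a nonempty open set.*

**Lemma 3.** *Let $(A_\alpha)$ be a finite $\mathbb Q$-linearly independent family of $d\times d$ matrices with negative trace. Put*
$$G(W)=\sum_\alpha u_\alpha\beta_\alpha(u)A_\alpha,\qquad u_\alpha=e^{\langle A_\alpha,W\rangle},$$
*where each $\beta_\alpha$ is rational, regular for $u\ge0$, and nonzero at $0$. Let $G'$ be another function of this form. If $G(KQ^\top)Q=G'(KQ^\top)Q$ for all $K,Q\in\mathbb R^{d\times d_h}$, then after reindexing, $A_\alpha=A'_\alpha$ and $\beta_\alpha(0)=\beta'_\alpha(0)$.*

*Proof.* Take a $\mathbb Z$-basis $(B_i)$ of the group generated by both families. Both $G$ and $G'$ are rational in the functions $e^{\langle B_i,KQ^\top\rangle}$. By Lemma 1, these are algebraically independent over $\mathbb R(K,Q)$. Hence $G=G'$ as rational functions, and so for every $W$.

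Choose $W_0$ near the identity such that $\langle\cdot,W_0\rangle$ is injective on the group and negative on both families. For large $\tau$, expand $G(\tau W_0)$ in its Taylor series in $u$. This gives a convergent series $\sum_Bc_Be^{\tau\langle B,W_0\rangle}$ over the additive monoid generated by the $A_\alpha$, with $c_{A_\alpha}=\beta_\alpha(0)A_\alpha\ne0$. Do the same for $G'$.

Comparing successive leading terms as $\tau\to\infty$ shows that the coefficients agree. So each family lies in the monoid generated by the other. The two monoids coincide, and hence so do their irreducible elements, which are the two families. ∎

## B The Limit of Small Value Weights

For $\alpha=(t,i,j)$ with $i\ne j$, put
$$a_\alpha=e_{ti}-e_{tj},\qquad q_\alpha=e_{tj},\qquad A_\alpha=a_\alpha q_\alpha^\top.$$
The $A_\alpha$ are linearly independent as functions of $X$. Indeed, the part of a relation that is odd in both $e_{ti}$ and $e_{tj}$ reads $c\,e_{ti}e_{tj}^\top+c'e_{tj}e_{ti}^\top=0$, which forces $c=c'=0$. Hence the $A_\alpha$ are $\mathbb Q$-linearly independent for a.e. $X$.

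Start the run, with shifts $b$, from $M_1=M_2=0$ and value weights $(\epsilon V_h,\epsilon O_h)$. By induction on the steps:

- the MLP weights stay zero, and the value weights stay $O(\epsilon)$;
- $w$ and the residual streams change by $O(\epsilon^2)$;
- the gradient with respect to each residual stream is $\frac1nD^s(p_t^s-y_t)+O(\epsilon^2)$, where $p_t^s$ is the vector of class probabilities.

Thus $F_y=w-\epsilon^2\Phi_y^\epsilon$, with $\Phi_y^\epsilon$ jointly analytic in all variables, including $\epsilon$. The block of $\Phi_y:=\Phi_y^0$ belonging to head $h$ is $(G_hQ_h,G_h^\top K_h)$, where
$$G_h=\frac1n\sum_\alpha\sum_{s:\,t\in\mathcal B_s}\eta_{ks}\,\pi^s_{h\alpha}\big[(e_{ti}-z^s_{htj})^\top V_h^sO_h^sD^s(p_t^s-y_t)\big]A_\alpha.$$
Here $\pi^s_h$ is the softmax of the logits $\langle A_\alpha,W_h\rangle+b_{sh\alpha}$, and $z^s_{htj}=\sum_i\pi^s_{htij}e_{ti}$. Writing bars for averages over tokens, $p^s_t$ is the shifted softmax of $D^{s\top}\bar e_t$. The matrices $V_h^s,O_h^s,D^s$ follow (1), with respective per-example gradients
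$$\bar z_{ht}(p_t-y_t)^\top D^\top O_h^\top,\qquad V_h^\top\bar z_{ht}(p_t-y_t)^\top D^\top,\qquad \bar e_t(p_t-y_t)^\top.$$
In particular, $G_h$ involves the weights of no other head.

With $u_{h\alpha}=e^{\langle A_\alpha,W_h\rangle}$, we can write $G_h=\sum_\alpha u_{h\alpha}\beta_{h\alpha}(u_h)A_\alpha$, where $\beta_{h\alpha}$ is rational and regular for $u_h\ge0$. At $u_h=0$ the softmax is saturated: each token attends only to itself, so $\bar z_{ht}=\bar e_t$. With this substitution in the recursion,
$$\beta^0_{h\alpha}:=\beta_{h\alpha}(0)=\frac1n\sum_{s:\,t\in\mathcal B_s}\eta_{ks}\,e^{b_{sh\alpha}}\,a_\alpha^\top V_h^sO_h^sD^s(p_t^s-y_t).\tag{5}$$
If all $\bar e_t$ vanish, as they do when each example is a regular $n$-gon, then $V_h,O_h,D$ do not move. At $b=0$ we then get
$$\beta^0_{h\alpha}=\frac{\omega_t}{n}\,a_\alpha^\top V_hO_hD\,(\mathbf 1/C-y_t).\tag{6}$$
Thus $\beta^0_{h\alpha}\neq0$ for a.e. $(X,V_h,O_h,D)$.

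## C Proof of Proposition 1

**Claim 2.** *If $b_{s_0h\alpha}\neq0$, then $\partial_b\beta^0_{h\alpha}\cdot b$ is not identically zero in $(X,V_h,O_h,D)$.*

*Proof.* Let $\alpha$ belong to example $t$. Fix $X$ with $a_\alpha\ne0$, $\bar e_t\ne0$ and all other means zero. Only example $t$ then contributes to the recursion. At the steps $s$ that use it, its class logits are
$$f^s=D^\top\bar e_t-\|\bar e_t\|^2\sum_{s'<s,\ t\in\mathcal B_{s'}}\eta_{ss'}(p_t^{s'}-y_t).$$

We show by induction that the first $C-1$ coordinates of these $p_t^s$ are jointly algebraically independent over $\mathbb R(V_h,O_h,D)$. At the first use, the differences $f_c-f_C$ are independent linear forms in $D$. At a later use, every nontrivial combination of them depends on the probabilities at the preceding use, while no earlier logit does. So all these differences are independent, and Lemma 1 gives the induction step.

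The derivative of (5) along $b$ is a polynomial in $V_h,O_h,D$ and the $p^s_t$. We may therefore test it at arbitrary probability vectors. Set $p_t^s=y_t$ for $s\ne s_0$, and let $p_t^{s_0}$ be a different one-hot vector $y^*$. The softmax derivative $\operatorname{diag}(p)-pp^\top$ vanishes at one-hot vectors. Hence the derivatives of all $p_t^s,V_h^s,O_h^s,D^s$ vanish. What remains is
$$\tfrac1n\eta_{ks_0}b_{s_0h\alpha}\,a_\alpha^\top V_hO_hD(y^*-y_t)\not\equiv0.\qquad∎$$

**Claim 3.** *For any head $h_0$, the blocks of $\Phi_y$ belonging to the other heads have a differential in $X$ of rank $N$ a.e. If $b_{s_0h_0\alpha_0}\ne0$, then $[\partial_X\Phi_y,\partial_b\Phi_y\cdot b]$ has rank $N+1$ a.e.*

Full rank at $\epsilon=0$ persists for small $\epsilon\neq0$. By analyticity, Claim 3 therefore implies Proposition 1.

*Proof.* *Step 1. Allocating tokens.* In each example, designate $\lceil n/2\rceil$ tokens as queries and the rest as keys. Pair each query with one key, using every key. Split the resulting indices $\alpha$ into $g$ *groups* of size at most $d_h$. Split the groups into $\lceil g/H_0\rceil$ *clusters* of at most $H_0$ groups. By (2), each group and each cluster can be given its own head, other than $h_0$.

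A cluster has at most $d$ pairs, each with its own query token. So for a.e. $X$, its vectors $q_\alpha$ are linearly independent, and so are its vectors $a_\alpha$. Fix $X$, the value weights and $D$ with this property and with the generic properties in Appendix B and, for the second assertion, Claim 2.

*Step 2. Saturating.* The Jacobian is rational in $(w,u)$. By Lemma 1, the $u_{h\alpha}$ are algebraically independent over $\mathbb R(w)$. We may thus assign $w$ and $u$ independently to bound its generic rank from below.

Put $u_{h\alpha}=\varsigma\xi_{h\alpha}/\beta^0_{h\alpha}$ for real numbers $\xi_{h\alpha}$ of our choice. Divide the Jacobian by $\varsigma$ and let $\varsigma\to0$. In a direction $(\dot X,\tau b)$, the derivative of $G_h$ becomes
$$\dot G_h=\sum_\alpha\xi_{h\alpha}(\dot A_\alpha+\nu_{h\alpha}A_\alpha).$$
The scalars $\nu_{h\alpha}$ are linear in $(\dot X,\tau)$. When $\dot X=0$, they equal $\tau(\partial_b\beta^0_{h\alpha}\cdot b)/\beta^0_{h\alpha}$. We choose $\xi$ and $w$ so that the equations $\dot G_hQ_h=0$ and $K_h^\top\dot G_h=0$ have only the zero solution.

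*Step 3. Group heads.* Let $\mathbf a$ and $\mathbf q$ have the group's $a_\alpha$ and $q_\alpha$ as columns. Let $\xi_h$ be the indicator of the group. Take $K_h=\mathbf a$ and $Q_h=\mathbf q$, padded with zero columns. Then
$$\dot G_h=\dot{\mathbf a}\mathbf q^\top+\mathbf a\dot{\mathbf q}^\top+\mathbf a\operatorname{diag}(\nu_h)\mathbf q^\top.$$
The two equations give $\dot{\mathbf a}=\mathbf aR$ and $\dot{\mathbf q}^\top=S\mathbf q^\top$ for some square matrices $R,S$. Substituting back shows that $R+S$ is diagonal.

*Step 4. Cluster heads.* We use a second diagonal weighting, as in Jennrich's method for tensors. Let $\xi_h$ take distinct values on the cluster and vanish elsewhere. Choose $Q_h$ so that $\mathbf q^\top Q_h$ has full row rank for each of its groups. Write $\Xi$ for the diagonal matrix of the $\xi_{h\alpha}$ in a group. Then
$$0=\dot G_hQ_h=\sum_{\text{groups}}\mathbf a\,(R\Xi+\Xi S+\text{a diagonal matrix})\,\mathbf q^\top Q_h.$$
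The cluster's $a_\alpha$ are linearly independent, so each $R\Xi+\Xi S$ is diagonal. As $R+S$ is diagonal too, and $\Xi$ has distinct entries, both $R$ and $S$ are diagonal.

Hence $\dot q_\alpha$ is parallel to $q_\alpha$. It is also tangent to the sphere, so it is zero. Then $\dot e_{ti}=\dot a_\alpha$ is parallel to $a_\alpha$ and orthogonal to $e_{ti}$. Since $a_\alpha^\top e_{ti}=1-e_{tj}^\top e_{ti}>0$, it is zero as well. Thus $\dot X=0$, which gives the first assertion.

For the second, let $\xi_{h_0}$ be the indicator of $\alpha_0$, and choose $Q_{h_0}$ with $A_{\alpha_0}Q_{h_0}\ne0$. Then $\nu_{h_0\alpha_0}=0$, so $\tau=0$ by Claim 2. ∎

## D Proof of Proposition 2

Reserve a head $h_0$, and let $\Phi_y^-$ collect the blocks of the other heads. A *rearrangement* permutes examples, permutes tokens within examples, and changes the signs of whole examples. It permutes the matrices $A_\alpha$.

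Call $(X,y)$ *regular* if:

1. $\partial_X\Phi^-_y$ has rank $N$;
2. the tokens are pairwise nonparallel, the $A_\alpha$ are $\mathbb Q$-linearly independent, and all $\beta^0_{h_0\alpha}$ are nonzero;
3. any rearrangement of $X$, with any labels, that attaches the same coefficient $\beta^0_{h_0\alpha}$ to each matrix $A_\alpha$ is equivalent to $(X,y)$.

The first two conditions hold a.e. by Appendices B and C. For the third, consider one of the finitely many choices of rearrangement and labels. Its coefficients either differ from the original ones a.e., or agree with them identically. In the latter case, (6) gives
$$\omega_t(\mathbf 1/C-y_t)=\pm\,\omega_{t'}(\mathbf 1/C-y'_{t'}),$$
where example $t$ is moved to position $t'$ with the indicated sign. The vector $\mathbf 1/C-y_t$ has one negative entry and at least two positive entries. So the sign is $+$, the labels agree, and $\omega_t=\omega_{t'}$. By Assumption 2, this is an equivalence.

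Fix all weights except $(K_{h_0},Q_{h_0})$ so that, for all labels, a.e. $X$ is regular. Each $\Phi^-_{y'}$ is Lipschitz on $\mathcal X$, so it maps its irregular points to a set of zero $N$-dimensional Hausdorff measure. Near a regular point, $\Phi^-_y$ is bi-Lipschitz. We can therefore choose a regular $(X^*,y)$ whose image avoids all these sets. Every solution of $\Phi^-_{y'}(X')=\Phi^-_y(X^*)$ is then regular, and hence isolated. By compactness there are finitely many.

Suppose such a solution also matches the block of $h_0$ for every $(K_{h_0},Q_{h_0})$. We have $\operatorname{tr}A_\alpha=e_{ti}^\top e_{tj}-1<0$, so Lemma 3 shows that the two training sets have the same matrices and coefficients. Each $A_\alpha$ determines the pair $(e_{ti},e_{tj})$ up to a common sign. Since tokens are nonparallel, these pairs determine the examples up to rearrangement. Condition 3 now gives equivalence.

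Each inequivalent solution is thus excluded by almost every $(K_{h_0},Q_{h_0})$. Fix a choice that excludes them all. Then $(X^*,y)$ has no rival for $\Phi$.

Finally, suppose it had rivals for $\Phi^{\epsilon}$ along a sequence $\epsilon\to0$. By compactness, a subsequence converges to a training set equivalent to $(X^*,y)$. After applying that equivalence, the rivals have labels $y$ and converge to $X^*$. This contradicts the local injectivity of $(\epsilon,X)\mapsto(\epsilon,\Phi^\epsilon_y(X))$ at $(0,X^*)$. Any sufficiently small $\epsilon>0$ therefore gives the required $\theta^*$. ∎

## E Proof of Proposition 3

Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$. The matrix
$$S_h=\Pi\,(\lambda_{hij})_{ij}=(\Pi EK_h)(EQ_h)^\top$$
is linear in the logits. Consider the following equations in an unknown $Y\in\mathbb R^{n\times d}$. For each $h\le H_0$, all $(d_h+1)$-minors formed from $d_h$ columns of $S_h^\top$ and one column of $YQ_h$ must vanish. The same must hold for $S_h$ and $\Pi YK_h$. These equations are linear in $Y$, their coefficients are polynomials in $(w_1,\lambda)$, and $Y=E$ always solves them.

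We exhibit a point at which the only solutions are multiples of $E$. Let $Q_h$ be the $h$-th block of $d_h$ columns of $I_d$, and put $E^{(h)}=EQ_h$. Take
$$K_h=Q_h+Q_{h+1}\quad(h<H_0),\qquad K_{H_0}=Q_1+Q_2B_2+Q_3B_3,$$
where $B_2$ is diagonal with distinct entries and $B_3$ is the all-ones matrix.

The constant function and the coordinate functions are linearly independent on the sphere, and $n>3d_h$. So for a.e. $E$, the vector $\mathbf 1$ and the columns of any three blocks $E^{(h)}$ are linearly independent. For such $E$, the equations say that
$$YQ_h=E^{(h)}R_h,\qquad \Pi YK_h=\Pi EK_hR'_h$$
for some square matrices $R_h,R'_h$. For $h<H_0$, comparing blocks gives $R_h=R'_h=R_{h+1}$. So all $R_h$ equal one matrix $R$. For $h=H_0$, it shows that $R$ commutes with $B_2$ and $B_3$. Hence $R$ is scalar.

Choose $nd-1$ equations that are linearly independent at this point, and let $v$ be their vector of cofactors. At every point, $v$ is zero or spans their solution space, which contains $E$. ∎

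## F Proof of Theorem 2

The training set is now fixed, so we cannot assume that a rival is generic. Instead we count the degrees of freedom a rival needs in order to avoid sharing logits with the true run. We then show that it does not have that many.

Let $\alpha=(t,i)$ range over the $m=T(n-1)$ pairs with $i<n$. Put $a_\alpha=e_{ti}-q_t$ and $A_\alpha=a_\alpha q_t^\top$. Write $\lambda^s=(\langle A_\alpha,W_h^s\rangle)_{h,\alpha}$ and $u^s=e^{\lambda^s}$. Then $\theta^{s+1}$ is a rational function of $(\theta^s,u^s)$.

Suppose the theorem fails. Lemma 2 gives an analytic family of rivals $(X'(\theta),y')$ on a connected open set $\Omega$. We mark its quantities with primes. Define
$$\mu=\operatorname{td}\big(\mathbb R(\theta,X')/\mathbb R(\theta)\big).$$
Let $c$ be the rational dimension of the span of $\lambda^0$ modulo constants and the entries of $\lambda'^0$. We will prove
$$\frac{\kappa r}{m}\,c\ \le\ \mu\ \le\ \frac{2d}{H-4d}\,c.\tag{7}$$

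*Step 1. Counting relations along the run.* Let $\Lambda_s$ be the rational span of $\mathbb R$ and the logits of both runs before step $s$. Let $\mathbb K_s$ be generated over $\mathbb R(\theta,X')$ by the exponentials of these logits. Put
$$\Lambda'_s=\Lambda_s+\operatorname{span}_{\mathbb Q}\lambda'^s,\qquad \mathbb K'_s=\mathbb K_s(u'^s).$$
Define $\Gamma_s=\{\gamma\in\mathbb Q^{Hm}:\gamma^\top\lambda^s\in\Lambda'_s\}$ for $s<k$, and $\Gamma_k=\mathbb Q^{Hm}$. Let $B_s=\Gamma_s^\perp\subseteq\mathbb R^{Hm}$. Then $\dim B_s=\dim(\Lambda_{s+1}/\Lambda'_s)$ for $s<k$. Also $\dim B_0=c$ and $B_k=0$.

For $\gamma\in\Gamma_{s+1}$ we have $\gamma^\top\lambda^{s+1}\in\mathbb K'_s$. For $s+1<k$, this holds because $\Lambda'_{s+1}\subset\mathbb K'_s$. For $s+1=k$, it holds because $w^k=w'^k$.

Let $J_s$ be the Jacobian of $\lambda^{s+1}$ with respect to $\log u^s$, with $\theta^s$ held fixed. Let $\rho_s$ be the rank of the pairing $\gamma^\top J_sb$ on $\Gamma_{s+1}\times B_s$. A derivation $\delta$ of $\mathbb K_{s+1}$ over $\mathbb K'_s$ is determined by $b=\delta u^s/u^s$. This vector is orthogonal to $\Gamma_s$, because the corresponding monomials in $u^s$ are algebraic over $\mathbb K'_s$. By the preceding paragraph, $J_sb$ is orthogonal to $\Gamma_{s+1}$. Therefore
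$$\operatorname{td}(\mathbb K_{s+1}/\mathbb K'_s)\le\dim B_s-\rho_s.$$
Also $\operatorname{td}(\mathbb K'_s/\mathbb K_s)\le\dim(\Lambda'_s/\Lambda_s)$. Summing over $s$ gives
$$\operatorname{td}(\mathbb K_k/\mathbb R(\theta))\le\mu+\dim(\Lambda_k/\mathbb R)-\sum_s\rho_s.$$
By Lemma 1, the left side is at least $\dim(\Lambda_k/\mathbb R)$. Hence $\sum_s\rho_s\le\mu$.

*Step 2. Bounding the ranks by saturation.* The entries of $(\theta,u^0)$ are algebraically independent, by Assumption 5 and Lemma 1. The loss is constant up to $O(\|\theta\|^3)$, so $\theta\mapsto\theta^s$ has identity Jacobian at $0$, and its image contains an open set. Thus the entries of $(\theta^s,u^s)$ are algebraically independent too. We may assign them freely to bound $\rho_s$ from below.

By Assumption 4, there is a matrix $K$ such that any $r$ vectors $K^\top a_\alpha$ from the same example are linearly independent. Fix $w$ with all $K_h=K$, and let $Z=Z(w)$ be the Jacobian of the logits with respect to $w$. Choose the other weights so that all the numbers
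$$\beta_{h\alpha}=\frac{\partial\mathcal L}{\partial u_{h\alpha}}\Big|_{u=0}$$
are nonzero. This is possible because each is a polynomial with nonzero lowest-degree part $-a_\alpha^\top V_hO_hDy_t$.

The update is $w^+=w-\eta_sZ^\top(u\odot\partial_u\mathcal L)$. For a real diagonal matrix $\Xi=\operatorname{diag}(\xi)$, put $u_{h\alpha}=\varsigma\xi_{h\alpha}/\beta_{h\alpha}$. As $\varsigma\to0$,
$$J_s/\varsigma\to-\eta_sZZ^\top\Xi.$$

Define $\Psi(B)=\max_\Xi\dim(Z^\top\Xi B)$, and take $\Xi$ attaining $\Psi(B_s)$. The space $ZZ^\top\Xi B_s$ has dimension $\Psi(B_s)$ and lies in $\operatorname{Im}Z$. Its intersection with $B_{s+1}$ has dimension at most $\Psi(B_{s+1})$, since $Z^\top$ is injective on $\operatorname{Im}Z$. So $\rho_s\ge\Psi(B_s)-\Psi(B_{s+1})$. The sum telescopes, whatever the number of steps, and gives $\Psi(B_0)\le\mu$.

Choose $c$ coordinates onto which $B_0$ projects bijectively, and let $\xi$ be their indicator. Then $\Psi(B_0)$ is at least the rank of the corresponding rows of $Z$. Row $(h,\alpha)$ is supported on head $h$ and contains the block $q_t(K^\top a_\alpha)^\top$. In each head, keep the $\kappa$ examples with the most chosen rows, and keep up to $r$ rows from each. The kept rows are linearly independent by Assumption 3. They form at least a fraction $\frac\kappa T\cdot\frac r{n-1}$ of the chosen rows. This proves the first inequality in (7).

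*Step 3. The rival's degrees of freedom.* The entries of a $d\times d$ matrix $\Delta$ of rank at most two have transcendence degree at most $4d$. Additivity of transcendence degree gives the following fact.

> $(\ast)$ If the tuples $x_1,\dots,x_H$ are jointly algebraically independent over $\mathbb R$, then $x_h$ is algebraically dependent over $\mathbb R(\Delta,x_1,\dots,x_{h-1})$ for at most $4d$ indices $h$.

List the rival's matrices as $A'_1,\dots,A'_m$. Let $c_j$ be the rational dimension that the $H$ logits $\langle A'_j,W_h\rangle$ add to the span of $\mathbb R$, $\lambda^0$ and the logits of $A'_1,\dots,A'_{j-1}$. Call $j$ *free* if $A'_j$ is not algebraic over $\mathbb R(\theta,A'_1,\dots,A'_{j-1})$.

For a free $j$, some derivation $\delta$ over that field has $\Delta=\delta A'_j\ne0$. This matrix has rank at most two. Applying $\delta$ to the $H-c_j$ relations among the logits gives $H-c_j$ linearly independent rational relations among the $\langle\Delta,W_h\rangle$. Put them in echelon form and apply $(\ast)$ with $x_h=(K_h,Q_h)$. We obtain $c_j\ge H-4d$.

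The tokens of a rival example are algebraic over its matrices unless all of these vanish. Indeed, $q'q'^\top=A'^\top A'/\operatorname{tr}(A'^\top A')$ for a nonzero $A'$, and $a'=A'q'$. Let $T_0$ count the examples whose matrices all vanish, so that their tokens all equal the query. If there are $j_0$ free indices, then
$$\mu\le2dj_0+dT_0.$$
Modulo constants, $\lambda^0$ spans $Hm$ dimensions and $\lambda'^0$ spans at most $H(m-T_0)$. Therefore
$$c\ge\sum_jc_j+HT_0\ge(H-4d)(j_0+T_0).$$
This proves the second inequality in (7).

*Step 4. The rival is constant.* The hypothesis on $H$ gives $2d/(H-4d)<\kappa r/m$, so (7) forces $c=0$. By dimension, $\lambda^0$ and $\lambda'^0$ have the same span modulo constants. In particular, the $A'_j$ are $\mathbb Q$-linearly independent. For each $A'=A'_j$ there are constant matrices $C_{hh'}$ with
$$\langle A'(\theta),W_h\rangle=\sum_{h'}\langle C_{hh'},W_{h'}\rangle+\text{const},\qquad h\in[H].\tag{8}$$

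Take $\theta,\tilde\theta\in\Omega$. Let $\mathbf k_h$ and $\tilde{\mathbf q}_h$ be the first columns of $K_h$ and $\tilde Q_h$. At both points we can move head $h'$ alone with velocity $\dot W_{h'}=\mathbf k_{h'}\tilde{\mathbf q}_{h'}^\top$: move $Q_{h'}$ at the first point and $\tilde K_{h'}$ at the second.

Differentiate (8) in these $H$ directions at both points, and subtract. The right sides cancel. At each point, the terms containing the derivative of $A'$ form a matrix of rank at most $2d$. So, with $\Delta=A'(\theta)-A'(\tilde\theta)$, the matrix $\operatorname{diag}(\mathbf k_h^\top\Delta\tilde{\mathbf q}_h)$ has rank at most $4d$ everywhere on $\Omega\times\Omega$.

By analyticity, at least $H-4d>4d$ of its diagonal entries vanish identically. By $(\ast)$ with $x_h=(\mathbf k_h,\tilde{\mathbf q}_h)$, this forces $\Delta=0$. Each $A'_j$ is thus a nonzero constant, and so $X'$ is constant.

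*Step 5. Identifying the rival.* By analyticity, the two training sets now give the same $w^k$ from every initialization. Multiply the initial $V_h,O_h,D$ by $\epsilon$. These matrices then move by $O(\epsilon^2)$, and
$$K_h^k=K_h-\epsilon^3\Big(\sum_s\eta_s\Big)G(W_h)Q_h+O(\epsilon^4).$$
Here $G$ has the form in Lemma 3, with $\beta_\alpha(0)=-a_\alpha^\top V_hO_hDy_t$. The same holds for the rival.

For generic $V_h,O_h,D$, Lemma 3 matches the matrices and coefficients of the two training sets. Each $A_\alpha$ determines $(e_{ti},q_t)$ up to a common sign. The queries are pairwise nonparallel because $\kappa\ge2$. So the examples agree up to order and sign. Equality of the coefficients gives $a_\alpha y_t^\top=a'_\alpha y_t'^\top$, so each label carries the same sign as its example. The rival is equivalent to $(X,y)$, a contradiction. ∎
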